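# Merging a Causal Partition with Local Covariances in Place of Local Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer methods make causal discovery feasible for thousands of variables. In the framework of Shah et al. (2024), a causal expansion splits a superstructure into overlapping subsets, each subset reports a graph, and the graphs are merged. We ask what the subsets have to report. We prove that no choice of local graph suffices. On one eight-variable superstructure, any measurable local learners with finitely many outputs, followed by any merge, fail on a positive-measure set of Gaussian models, even with infinite data. The subsets do hold the missing information: their Gaussian marginals always determine the Markov equivalence class if and only if every pair at distance at most two shares a subset. We then give a merge that recovers the class from these covariances alone. For bounded degree, conditioning and faithfulness margin, it takes polynomial time, a constant number of bits per covariance, and an optimal $O(\log p)$ samples per subset for $p$ variables.

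## 1 Introduction

Causal discovery infers a directed acyclic graph (DAG) of cause and effect from observational data. With many variables, it is attractive to learn on small subsets and combine the results. When different subsets are measured in different experiments, there is no alternative.

Shah et al. (2024) form the subsets from a *superstructure*, an undirected graph containing every true adjacency. Their *causal expansion* partitions the vertices and adds to each part its neighbors. A local learner turns the data on each subset into a graph, and a screening step merges these graphs without returning to the data.

The local learner in this design is interchangeable, and Shah et al. try four. This raises a question about the design itself. **Does reducing each subset to a graph lose something that the merge needs, and if so, what should be reported instead?**

We make three contributions. **(A)** No local learner with finitely many outputs makes the causal expansion consistent, whatever the merge. This also corrects the guarantee on colliders stated by Shah et al. **(B)** We characterize the partitions whose Gaussian marginals determine the Markov equivalence class (MEC). Every causal expansion qualifies. **(C)** For every such partition, we give an efficient merge whose tolerance for error in the reported covariances does not depend on the number of variables.

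## 2 Related Work

Most divide-and-conquer methods merge local graphs. Their subsets come from a superstructure (Shah et al., 2024), two-hop neighborhoods (Ng et al., 2021), Markov blankets (Sun et al., 2026), or recursive independence testing (Li et al., 2026). Methods for overlapping datasets, such as Tillman & Spirtes (2011), likewise combine local independence statements. Theorem 1 applies to all summaries of this kind when the subsets form a causal expansion.

Other methods merge numbers. Exact score-based search inside a superstructure (Perrier et al., 2008) uses only closed neighborhoods, so identifiability from their marginals is implicit in the consistency of the score. With arbitrary scores, that search is NP-hard even at bounded degree (Ordyniak & Szeider, 2013). Greedy equivalence search confined to the true skeleton is inconsistent (Nandy et al., 2018). The PC algorithm needs few samples (Kalisch & Bühlmann, 2007), but its tests involve pairs that may share no subset.

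Missing covariances can be filled in by maximum entropy (Dempster, 1972). This idea has been used for undirected graphs (Vinci et al., 2019) and for causal information (Garrido Mejia et al., 2022). Standard analyses of such log-determinant programs need a sample size linear in $p$ (Rothman et al., 2008), or row-sum bounds on an inverse Hessian (Ravikumar et al., 2011). Our merge needs neither.

We borrow four ideas:

- the graphical lasso (Friedman et al., 2008) and its usual basic inequality;
- repeated convex programs that approach an oracle estimator (Zhang, 2010; Fan et al., 2014);
- the characteristic imset (Hemmecke et al., 2012);
- the pigeonhole argument behind the league problem of Orlitsky (1990).

## 3 Background

### 3.1 Causal Discovery with a Superstructure

Let $G^*$ be a DAG on a set $V$ of $p$ variables. Except in Section 5.3, the model is linear:
$$X_v=\sum_{u\in \mathrm{pa}(v)}b_{vu}X_u+e_v ,$$
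with independent centered errors of finite positive variance. Its covariance matrix is $\Sigma$.

**Assumption 1.** We know an undirected graph $G$ on $V$ that contains the skeleton of $G^*$.

*Table 1: Notation.*

| Symbol | Description |
|---|---|
| $\mathrm{pa}(v)$, $\mathrm{fa}(v)$ | Parents of $v$, and $\mathrm{pa}(v)\cup\{v\}$ |
| $N[v]$ | $v$ together with its neighbors in $G$ |
| $d$ | Largest size of a set $N[v]$ |
| $\mathcal E$ | Ordered pairs at distance at most two in $G$, including the diagonal |
| $C_U$ | Principal submatrix of $C$ on $U$ |
| $C_{uv\cdot Z}$ | Partial covariance $C_{uv}-C_{uZ}C_Z^{-1}C_{Zv}$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_1$ | Operator, Frobenius and entrywise $\ell_1$ norms |

Each row of $\mathcal E$ has at most $d^2$ entries.

A *pattern* is an undirected graph in which some unshielded triples $u-x-v$ are marked. The pattern of a DAG is its skeleton with the unshielded colliders marked. Two DAGs are Markov equivalent exactly when their patterns agree (Verma & Pearl, 1990). Our target is therefore the pattern $P^*$ of $G^*$.

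### 3.2 Learning on Subsets of Variables

A *partition* is a family of possibly overlapping subsets that covers $V$. Its *causal expansion* replaces each subset $S$ by $\bigcup_{v\in S}N[v]$.

In the infinite data limit, a learner sees the distribution on its subset. For Gaussian data this is the matrix $\Sigma_S$.

**Definition 3.1 (Finite learner).** A finite learner on $S$ is a Borel function from covariance matrices on $S$ to a finite set.

Any learner that returns a graph, or a list of conditional independences, has this form provided that its output converges in probability. A finite learner may depend on $G$ and on the partition, and may use unlimited computation. A *merge* is an arbitrary function of the learners' outputs.

### 3.3 Defining a Two-Step Cover

**Definition 3.2 (Two-step cover).** A partition is a two-step cover of $G$ if every pair in $\mathcal E$ lies in some subset.

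Every causal expansion is a two-step cover, because each $N[v]$ lies in one of its subsets. There are also two-step covers whose subsets have at most two elements.

## 4 Limits and Guarantees with Infinite Data

Let $D_0$ be the DAG with edges
$$s\to t,\qquad s\to q_i\to v,\qquad t\to r_i\to w\quad(i=1,2),\qquad v\to w .$$
Let $D_1$ be the same DAG with the last edge reversed. They are not Markov equivalent, since only $D_0$ has the unshielded collider $v\to w\leftarrow r_1$. Let $G_0$ be their common skeleton. The causal expansion of its partition into singletons consists of the eight closed neighborhoods.

**Theorem 1.** Fix any finite learners on these eight subsets and any merge. For at least one $b\in\{0,1\}$, the merge fails to return the MEC of $D_b$ on a positive-measure set of edge weights for $D_b$. All these models are Gaussian and faithful, with unit variances and eigenvalues in $[1/2,2]$.

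The proof is in Appendix A.1. The subsets $N[v]$ and $N[w]$ each measure the strength of the edge $v-w$, and the ratio of the two measurements reveals its direction. The subset $N[v]$ does not know which ratio to expect, so finitely many outputs cannot keep all the relevant strengths apart. When the edge is weak, the other six outputs rarely depend on its direction.

The theorem also covers deterministic Borel protocols that interact but exchange a bounded number of bits. Each subset could announce its response to every possible transcript, which is a finite output. Singleton parts are not essential either: each can be enlarged to a clique of the superstructure whose added variables are isolated in the true DAG.

**Remark.** Lemma 2 and Theorem 1(iii) of Shah et al. together assert that screening the local partial ancestral graphs of a causal expansion recovers every unshielded collider. Our Theorem 1 shows that this cannot hold in general. The gap is item 2 of their Lemma 1, which requires an unshielded collider to remain unshielded after marginalization. In $N[v]=\{q_1,q_2,v,w\}$, paths through $s$ make all four variables pairwise inseparable, so the local graph has no arrowheads. Their guarantee for adjacencies is unaffected.

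The loss occurs when the marginals are summarized, as the next result shows.

**Theorem 2.** For a superstructure $G$ and a partition, the following are equivalent.

1. Any two faithful Gaussian models that satisfy Assumption 1, and have the same marginal on every subset, have Markov equivalent DAGs.
2. The partition is a two-step cover of $G$.

Sufficiency also follows from the classical results in Section 2. The difficulty is to recover the class efficiently from inexact covariances.

## 5 An Efficient Algorithm for Merging Local Covariances

The input is now a symmetric array $\hat\Sigma$ of estimates, defined only on $\mathcal E$.

A *local test* is a triple $(u,v,Z)$ with $(u,v)\in\mathcal E$, $u\ne v$ and $Z\subseteq N[u]\setminus\{u,v\}$. The tests of the pair $\{u,v\}$ are those of the form $(u,v,Z)$ or $(v,u,Z)$. We use a local form of restricted strong faithfulness (Uhler et al., 2013).

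**Assumption 2.** For known $\kappa\ge1$ and $0<\lambda\le1$, the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Moreover, $|\Sigma_{uv\cdot Z}|\ge\lambda$ for every local test such that either

- $u$ and $v$ are adjacent in $G^*$, or
- $G^*$ has an unshielded non-collider $u-x-v$ with $x\notin Z$.

Local tests cannot be run on $\hat\Sigma$, because $v$ may be at distance three from a member of $Z$. We will run them on a completed matrix.

### 5.1 Moving Between Matrices and Patterns

Given a positive definite matrix $C$ on $V$, say that a local test *passes* if $|C_{uv\cdot Z}|<\lambda/2$. The pattern $\texttt{Read}(C)$ is built in two steps.

1. Keep an edge of $G$ if no test of its endpoints passes.
2. Mark a resulting unshielded triple $u-x-v$ if some test of $\{u,v\}$ with $x\notin Z$ passes.

If $C$ is inaccurate, this pattern may not come from any DAG. We need a way to fit it regardless, such that local mistakes have only local effects.

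**Definition 5.1 (Capped set).** A nonempty set $T$ is capped in a pattern if some $x\in T$ is adjacent to all other members of $T$, and $a-x-b$ is marked for all distinct nonadjacent $a,b\in T$.

Whether $T$ is capped depends only on the pattern inside $T$. For a function $f$ on sets, write
$$\mu_f(T)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}f(U).$$
The next lemma is the characteristic imset identity in this language.

**Lemma 1.** For every DAG and every $f$ with values in a vector space,
$$\sum_v\big[f(\mathrm{fa}(v))-f(\mathrm{pa}(v))\big]=\sum_{T\text{ capped in its pattern}}\mu_f(T).$$

Let $\hat f(U)$ be $\hat\Sigma_U^{-1}$ padded with zeros to size $p\times p$, with $\hat f(\emptyset)=0$. For any pattern $P$ on a subgraph of $G$, define
$$\texttt{Refit}(P)=\sum_{T\text{ capped in }P}\mu_{\hat f}(T).$$
Each capped set lies in some $N[x]$. Hence this matrix uses only reported entries and is supported on $\mathcal E$.

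### 5.2 The Merge

Let $\mathcal K$ be the convex set of symmetric matrices supported on $\mathcal E$ with eigenvalues in $[1/(2\kappa),2\kappa]$. Set
$$\rho=\frac{\lambda}{2^{14}\kappa^{8}d^{3}},\qquad \varepsilon_0=\frac{\rho}{16\kappa^4d^2}.$$

> **Algorithm 1:** $\texttt{Merge}(G,\hat\Sigma,\kappa,\lambda)$
>
> 1. $A\gets0$.
> 2. Repeat $\lfloor\log_4p\rfloor+1$ times:
>    - Find $K\in\mathcal K$ that minimizes $\langle\hat\Sigma,K\rangle-\log\det K+\rho\|K-A\|_1$ up to additive error $\rho^2$.
>    - $P\gets\texttt{Read}(K^{-1})$.
>    - $A\gets\texttt{Refit}(P)$.
> 3. Return $P$ and $A$.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and $|\hat\Sigma_{uv}-\Sigma_{uv}|\le\varepsilon\le\varepsilon_0$ for all $(u,v)\in\mathcal E$. Then Algorithm 1 returns $P=P^*$ and a matrix $A$ with
$$\|A^{-1}-\Sigma\|\le8\kappa^4d^2\varepsilon .$$
Its running time is $3^d$ times a polynomial in $p$ and the input length.

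The errors may be adversarial, and their permitted size does not depend on $p$. The bound on $A^{-1}$ also controls the covariances of pairs that were never observed together.

The proof, in Appendix A.2, is a contraction argument. The first round is accurate only on average, so it may misread a small fraction of the pairs. Refitting then reproduces the correctly specified fit *exactly*, except near those pairs. The remaining error is sparse, although we do not know where it is. Centering the penalty at $A$ makes the next error scale with this sparsity instead of with $p$. Each round thus divides the number of unreliable pairs by at least four.

**Corollary 1.** Suppose the model is Gaussian and satisfies Assumptions 1 and 2. Give each subset of a two-step cover
$$n\ge C\kappa^{26}d^{10}\lambda^{-2}\log(2p/\delta)$$
independent samples, where $C$ is an absolute constant. Different subsets may use the same individuals or different ones. If covariances are reported with $O(\log(2\kappa d/\lambda))$ bits each, Algorithm 1 recovers the MEC with probability at least $1-\delta$.

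The order $\lambda^{-2}\log p$ is optimal, even when all variables are observed jointly (Appendix B). The corollary is compatible with Theorem 1 because its message length grows as $\lambda$ shrinks.

### 5.3 Discrete Variables

For discrete data, the subsets of a causal expansion can report entropies. Let $h(U)$ be the entropy of $X_U$.

**Proposition 1.** Let $X$ be finite-valued and Markov to $G^*$, under Assumption 1. Suppose $I(X_u;X_v\mid X_Z)\ge\lambda$ for every local test that is not a d-separation of $G^*$. Suppose also that $|\hat h(U)-h(U)|\le\varepsilon<\lambda/(2d^24^d)$ whenever $U$ lies in a closed neighborhood. Then every minimizer of
$$\sum_v\big[\hat h(\mathrm{fa}_D(v))-\hat h(\mathrm{pa}_D(v))\big]+\frac{\lambda}{2d}\,|E(D)|$$
over DAGs $D$ with skeleton in $G$ is Markov equivalent to $G^*$.

The tolerance is again independent of $p$, but this merge uses exact search.

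## 6 Conclusions & Future Directions

A causal expansion contains enough information to identify the MEC, but no fixed finite summary of its subsets preserves that information. In linear models, covariances at distance at most two suffice. They can be merged efficiently at an accuracy that does not depend on the size of the network.

Our results have limits. Theorem 1 concerns learners with an infinite data limit, and gives no quantitative bound on message length in terms of $\lambda$. The exponents in Corollary 1 are not optimized, and we have not evaluated the algorithm empirically. We also leave open whether discrete marginals can be merged in polynomial time at bounded degree.

# Appendix

## A Deferred Proofs

### A.1 Deferred Proofs from Section 4

We first show that a small perturbation rarely changes the output of a finite learner.

**Lemma 2.** Let $F(\xi,\gamma)\in\mathbb R^3$ be smooth near $(\xi_0,0)\in\mathbb R^9\times\mathbb R$, with $\partial_\xi F(\xi_0,0)$ of rank three. Let $\chi$ be a Borel function with finitely many values. For every sufficiently small ball $U$ around $\xi_0$,
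$$\mathrm{vol}\{\xi\in U:\chi(F(\xi,\gamma))\ne\chi(F(\xi,0))\}\to0\quad\text{as }\gamma\to0 .$$

*Proof.* Appending $\gamma$ and six suitable coordinates of $\xi$ to $F$ gives a local diffeomorphism. By change of variables, there is a constant $L$ such that
$$\mathrm{vol}\{\xi\in U:F(\xi,\gamma)\in E\}\le L\,\mathrm{vol}(E)$$
for all Borel sets $E$ and all small $\gamma$.

The values of $F$ lie in a bounded ball $Y$. Given $\epsilon>0$, choose a compact subset of each level set of $\chi$ so that together they cover all but volume $\epsilon$ of $Y$. These finitely many compact sets are at positive distance from one another. For small $\gamma$, the points $F(\xi,\gamma)$ and $F(\xi,0)$ therefore cannot lie in different ones. The volume in the statement is then at most $2L\epsilon$. ∎

**Proof of Theorem 1.** Write $Q=\{q_1,q_2\}$ and $R=\{r_1,r_2\}$. Name the edge weights as follows.

| $s\to t$ | $s\to q_i$ | $t\to r_i$ | $q_i\to v$ | $r_i\to w$ | $v-w$ |
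|---|---|---|---|---|---|
| $\eta$ | $\phi_i$ | $\psi_i$ | $\alpha_i$ | $\beta_i$ | $c$ |

Put $\omega=(\eta,\phi,\psi,\alpha,\beta)\in\mathbb R^9$. Choose the error variances so that every variable has variance one. Fix $a>0$ so small that, whenever all weights have absolute value below $2a$, the error variances are positive and the eigenvalues of $\Sigma$ lie in $[1/2,2]$.

Almost every Gaussian parameter vector is faithful (Spirtes et al., 2000). Faithfulness is invariant under rescaling the variables, so the same holds for almost every $(\omega,c)$.

*Step 1: pairs of models that agree on $N[w]$.* At $c=0$, both DAGs give the same covariance matrix, with
$$\Sigma_{q_1q_2}=\phi_1\phi_2,\quad \Sigma_{Qv}=\Sigma_Q\alpha,\quad \Sigma_{Qw}=\eta(\psi^\top\beta)\phi,\quad \Sigma_{vw}=\eta(\phi^\top\alpha)(\psi^\top\beta).$$
Symmetric formulas hold for $R$.

Take $\omega$ with positive entries. For any nearby correlation matrix, define:

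- $\bar\phi$, the positive vector parallel to $\Sigma_{Qw}$ with $\bar\phi_1\bar\phi_2=\Sigma_{q_1q_2}$;
- $\bar\alpha=\Sigma_Q^{-1}\Sigma_{Qv}$;
- $x=\Sigma_{vw\cdot Q}$.

Define $\bar\psi$, $\bar\beta$ and $y=\Sigma_{vw\cdot R}$ symmetrically. Since
$$\Sigma_{Qw}=(\Sigma_{vw}-x)\,\bar\phi/(\bar\phi^\top\bar\alpha),$$
the block $\Sigma_{N[v]}$ is a fixed function of $(\bar\phi,\bar\alpha,\Sigma_{vw},x)$. Likewise, $\Sigma_{N[w]}$ is a fixed function of $(\bar\psi,\bar\beta,\Sigma_{vw},y)$. Put
$$z=(\bar\phi,\bar\alpha,\Sigma_{vw},\bar\psi,\bar\beta_1/\bar\beta_2)\in\mathbb R^8,\qquad \tau=\bar\beta_2,$$
and write $\Sigma_{N[v]}=B(z,x)$.

Under $D_0$, the residual of $X_v$ on $X_Q$ is $e_v$, and $X_w=cX_v+\beta^\top X_R+e_w$. This gives the first identity below, and symmetry gives the second:
$$(x,y)=c\,(\Sigma_{vv\cdot Q},\Sigma_{vv\cdot R})\ \text{ under }D_0,\qquad (x,y)=c\,(\Sigma_{ww\cdot Q},\Sigma_{ww\cdot R})\ \text{ under }D_1. \tag{1}$$

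At $c=0$, the barred quantities equal the unbarred ones, and $\Sigma_{vw}$ then determines $\eta$. Thus $\omega\mapsto(z,\tau)$ has a smooth inverse. Also, $\partial_\omega y=0$ and $\partial_cy>0$ there. Hence $(z,\tau,y)$ is a system of local coordinates for each DAG.

Each value of $(z,\tau,y)$ therefore specifies a pair of models, one for $D_0$ and one for $D_1$. They have the same block on $N[w]$, and they coincide when $y=0$. By (1), their values of $x$ are $x^b=y\,g_b(z,\tau,y)$ for smooth positive functions $g_b$. With $J=\log(g_1/g_0)$, we have $x^1=e^Jx^0$.

*Step 2: $J$ varies while $z$ stays fixed.* For $0<\delta<a$, consider the curve
$$c=0,\quad\phi=\psi=(a,a),\quad\alpha=(\delta,\delta),\quad\beta=(\tau,\tau),\quad\eta=a\delta/\tau,\qquad \delta\le\tau\le a .$$
On it, $\Sigma_{vw}=4a^3\delta^2$, so $z$ has a constant value $z_*$. With $\nu=1+a^2$,
$$e^{J}=\frac{\Sigma_{ww\cdot Q}\,\Sigma_{vv\cdot R}}{\Sigma_{vv\cdot Q}\,\Sigma_{ww\cdot R}}
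=\frac{\big(1-8a^6\delta^2/\nu\big)\big(1-8a^6\delta^4/(\nu\tau^2)\big)}{(1-2\nu\delta^2)(1-2\nu\tau^2)} .$$
Thus $\partial_\tau J>0$. As $\delta\to0$, the value of $J$ at $\tau=\delta$ tends to $0$. Its value at $\tau=a$ tends to $J_\infty=-\log(1-2\nu a^2)>0$.

Let the learner on $N[v]$ have $M$ possible outputs, and set $m_*=J_\infty/(M+1)$. Fix $\delta$ small enough that the curve contains a point with $J=km_*$ for each $k=1,\dots,M$. Near each of these points, $(z,J,x^0)$ is a coordinate system for the pairs of Step 1. Indeed, at $y=0$ we have $\partial_\tau J>0$, $\partial_\tau x^0=0$ and $\partial_yx^0>0$.

*Step 3: the learner on $N[v]$.* Take $\xi=(z,m)$ near $(z_*,m_*)$ and $\gamma$ near $0$. For $0\le i<j\le M$, let $\Pi_{ij}(\xi,\gamma)$ be the pair near the $(j-i)$-th point with coordinates
$$(z,J,x^0)=\big(z,\ (j-i)m,\ \gamma e^{im}\big).$$
The map from $(\xi,\gamma)$ to the edge weights of either member is a local diffeomorphism.

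The two members of $\Pi_{ij}$ have blocks $B(z,\gamma e^{im})$ and $B(z,\gamma e^{jm})$ on $N[v]$. Two of the $M+1$ matrices $B(z,\gamma e^{im})$, $0\le i\le M$, must receive the same output. So for every $(\xi,\gamma)$, some pair $\Pi_{ij}$ has matching outputs on both $N[v]$ and $N[w]$.

*Step 4: the other six learners.* Each remaining block is determined by three numbers, in the same way under both DAGs. For $N[s]$ they are $(\eta,\phi)$, and for $N[t]$ they are $(\eta,\psi)$. For $N[q_i]$ and $N[r_i]$ they are the three correlations.

At $c=0$, each triple has rank three as a function of $\omega$. This is immediate for $N[s]$ and $N[t]$. For $N[q_1]$ the triple is
$$(\phi_1,\ \alpha_1+\phi_1\phi_2\alpha_2,\ \phi_1\alpha_1+\phi_2\alpha_2).$$
Its Jacobian in $(\phi_1,\alpha_1,\alpha_2)$ has determinant $\phi_2(1-\phi_1^2)\neq0$. The other three cases are symmetric.

At $\gamma=0$, the members of each $\Pi_{ij}$ coincide, and $\xi\mapsto\omega$ is a local diffeomorphism. Apply Lemma 2 to both members of every pair and to all six blocks. There are finitely many cases. By Fubini's theorem, there is a positive-measure set of $(\xi,\gamma)$ on which every pair has matching outputs on all six subsets.

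Combining this with Step 3, some fixed $\Pi_{ij}$ has matching outputs on all eight subsets for a positive-measure set of $(\xi,\gamma)$. There the merge gives the same answer for $D_0$ and $D_1$, so it is wrong for at least one. For some $b$, it is therefore wrong on a positive-measure set of weights for $D_b$. Discarding the unfaithful weights removes only a null set. ∎

**Proof of Theorem 2.** Suppose the partition is a two-step cover. Any two faithful models satisfy Assumption 2 with common values of $\kappa$ and $\lambda$, since there are finitely many local tests. If their marginals agree, Algorithm 1 receives the same input for both. Their patterns then agree by Theorem 3.

Conversely, suppose $(u,v)\in\mathcal E$ lies in no subset. We use unit variances and leave all other vertices isolated.

- If $u$ and $v$ are adjacent in $G$, compare the empty DAG with $u\to v$.
- Otherwise, take a common neighbor $x$ and compare $u\to x\leftarrow v$ with $u\to x\to v$.

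Give every edge weight $1/2$. In each case the two models are faithful and not Markov equivalent. Their covariance matrices differ only at the pair $\{u,v\}$, so their marginals agree on every subset. ∎

### A.2 Deferred Proofs from Section 5

**Proof of Lemma 1.** We claim that $T$ is capped exactly when $v\in T\subseteq\mathrm{fa}(v)$ for some $v$. Such a $v$ clearly caps $T$.

Conversely, let $x$ cap $T$, and let $v$ be the last member of $T$ in a topological order. If $v=x$, we are done. Otherwise $x\to v$. Then $v$ is adjacent to every other $a\in T$, since nonadjacency would force $a\to x\leftarrow v$. Hence $T\subseteq\mathrm{fa}(v)$.

The vertex $v$ is unique by acyclicity. Möbius inversion gives
$$f(\mathrm{fa}(v))-f(\mathrm{pa}(v))=\sum_{T:\,v\in T\subseteq\mathrm{fa}(v)}\mu_f(T).$$
Summing over $v$ finishes the proof. ∎

For Lemmas 3–6, assume the hypotheses of Theorem 3. We compare the iterates with the correctly specified fit
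$$\tilde K=\texttt{Refit}(P^*),\qquad\tilde\Sigma=\tilde K^{-1}.$$
We repeatedly use $Y^{-1}-Z^{-1}=Y^{-1}(Z-Y)Z^{-1}$, and the fact that principal submatrices inherit eigenvalue bounds.

**Lemma 3.** All inverses in $\texttt{Refit}$ exist, $\tilde K\in\mathcal K$, and
$$\|\tilde\Sigma-\Sigma\|\le8\kappa^4d^2\varepsilon\le\rho,\qquad \max_{(u,v)\in\mathcal E}|\tilde\Sigma_{uv}-\hat\Sigma_{uv}|\le\rho .$$

*Proof.* If $U$ lies in a closed neighborhood, then $\|\hat\Sigma_U-\Sigma_U\|\le d\varepsilon\le1/(2\kappa)$. So $\hat\Sigma_U$ is invertible and $\|\hat\Sigma_U^{-1}-\Sigma_U^{-1}\|\le2\kappa^2d\varepsilon$.

Let $f(U)$ be $\Sigma_U^{-1}$ padded with zeros, and write $e_v=\ell_v^\top X$. Block inversion gives
$$f(\mathrm{fa}(v))-f(\mathrm{pa}(v))=\ell_v\ell_v^\top/\mathrm{Var}(e_v).$$
These matrices sum to $\Sigma^{-1}$. By Lemma 1, the same sum with $\hat f$ in place of $f$ equals $\tilde K$.

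Each vertex belongs to at most $d$ families. For any unit vector $z$, it follows that
$$|z^\top(\tilde K-\Sigma^{-1})z|\le2\kappa^2d\varepsilon\sum_v\big(\|z_{\mathrm{fa}(v)}\|^2+\|z_{\mathrm{pa}(v)}\|^2\big)\le4\kappa^2d^2\varepsilon\le\frac1{2\kappa}.$$
Thus $\tilde K\in\mathcal K$, and $\|\tilde\Sigma-\Sigma\|\le2\kappa\cdot4\kappa^2d^2\varepsilon\cdot\kappa$. Finally, $8\kappa^4d^2\varepsilon+\varepsilon\le\rho$ gives the entrywise bound. ∎

The convex step is accurate when its center has few wrong entries, however large those errors are.

**Lemma 4.** If $A-\tilde K$ has at most $s$ nonzero entries, the next iterate $K$ satisfies
$$\|K^{-1}-\tilde\Sigma\|_F^2\le2^{12}\kappa^8\rho^2(s+1).$$

*Proof.* Put $H=K-\tilde K$, and let $\Omega$ be the support of $A-\tilde K$. Let $L(Y)=\langle\hat\Sigma,Y\rangle-\log\det Y$. On $\mathcal K$, its second derivative in direction $H$ is
$$\mathrm{tr}(Y^{-1}HY^{-1}H)\ge\|H\|_F^2/(4\kappa^2).$$
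Its gradient at $\tilde K$ has entries $\hat\Sigma_{uv}-\tilde\Sigma_{uv}$ on $\mathcal E$. Lemma 3 therefore gives
$$L(K)-L(\tilde K)\ge\frac{\|H\|_F^2}{8\kappa^2}-\rho\|H\|_1 .$$
The triangle inequality gives
$$\|K-A\|_1-\|\tilde K-A\|_1\ge\|H\|_1-2\sum_{(u,v)\in\Omega}|H_{uv}|\ge\|H\|_1-2\sqrt s\,\|H\|_F .$$
Since $\tilde K$ is feasible and $K$ is optimal up to $\rho^2$,
$$\rho^2\ge\frac{\|H\|_F^2}{8\kappa^2}-2\rho\sqrt s\,\|H\|_F\ge\frac{\|H\|_F^2}{16\kappa^2}-16\kappa^2\rho^2s .$$
Hence $\|H\|_F^2\le2^8\kappa^4\rho^2(s+1)$. The claim follows from $\|K^{-1}-\tilde\Sigma\|_F\le4\kappa^2\|H\|_F$. ∎

Let $C=K^{-1}$ with $K\in\mathcal K$. Call a pair $\{u,v\}$ *spoiled* if one of its local tests has $|C_{uv\cdot Z}-\Sigma_{uv\cdot Z}|\ge\lambda/2$.

**Lemma 5.** At most $2^{13}\kappa^8d^3\lambda^{-2}\|C-\tilde\Sigma\|_F^2$ pairs are spoiled.

*Proof.* A partial covariance is obtained by inverting the block on $Z\cup\{u,v\}$, restricting to $\{u,v\}$, and inverting again. Inversion is $4\kappa^2$-Lipschitz on symmetric matrices with eigenvalues in $[1/(2\kappa),2\kappa]$. So for a test $(u,v,Z)$, with $W=N[u]\cup\{v\}$,
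$$|C_{uv\cdot Z}-\Sigma_{uv\cdot Z}|\le16\kappa^4\|(C-\Sigma)_W\|\le16\kappa^4\big(\|(C-\tilde\Sigma)_W\|_F+\rho\big).$$
We have $16\kappa^4\rho\le\lambda/4$. Each spoiled pair therefore has an ordering $(u,v)$ with $\|(C-\tilde\Sigma)_W\|_F\ge\lambda/(64\kappa^4)$.

A given vertex lies in $N[u]\cup\{v\}$ for at most $d^3+d^2\le2d^3$ pairs $(u,v)\in\mathcal E$. Summing the squared bounds thus counts each entry of $C-\tilde\Sigma$ at most $2d^3$ times, which gives the claim. ∎

**Lemma 6.** Let $P=\texttt{Read}(C)$, and suppose $m$ pairs are spoiled. Then $\texttt{Refit}(P)-\tilde K$ has at most $d^3m$ nonzero entries. If $m=0$, then $P=P^*$.

*Proof.* Take an unspoiled pair $\{u,v\}$ of distinct vertices with $(u,v)\in\mathcal E$.

If the pair is adjacent in $G^*$, none of its tests passes, by Assumption 2.

Otherwise, name the vertices so that $v$ is not a descendant of $u$. Then $\Sigma_{uv\cdot\mathrm{pa}(u)}=0$, so the test $(u,v,\mathrm{pa}(u))$ passes. Its conditioning set omits every common child of $u$ and $v$. On the other hand, if $u-x-v$ is a non-collider, no test omitting $x$ passes, by Assumption 2.

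It follows that $P$ and $P^*$ agree inside every vertex set that contains no spoiled pair. This settles the case $m=0$.

In general, a set $T$ that is capped in exactly one of the two patterns contains a spoiled pair and lies in some $N[x]$. Its term $\mu_{\hat f}(T)$ is supported on $N[x]\times N[x]$. Each spoiled pair lies in at most $d$ closed neighborhoods, and each of those accounts for at most $d^2$ entries. ∎

**Proof of Theorem 3.** Let $m_t$ be the number of spoiled pairs in round $t$, and put $m_0=p$. Before round $t$, the matrix $A-\tilde K$ has at most $d^3m_{t-1}$ nonzero entries. For $t=1$ this holds because $|\mathcal E|\le pd^2$, and for later rounds it is Lemma 6.

Lemmas 4 and 5 now give
$$m_t\le2^{25}\kappa^{16}d^3\lambda^{-2}\rho^2\,(d^3m_{t-1}+1)\le\frac{m_{t-1}+1}{8}.$$
The $m_t$ are nonnegative integers, so $m_t\le m_{t-1}/4$. After $\lfloor\log_4p\rfloor+1$ rounds, no pair is spoiled. Lemma 6 gives $P=P^*$, and hence $A=\tilde K$. Lemma 3 gives the error bound, and Appendix C gives the running time. ∎

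**Proof of Proposition 1.** Put $\tau=\lambda/(2d)$. Take a DAG $D$ with skeleton in $G$ that is not equivalent to $G^*$, and fix a topological order of $D$. Let
$$I_u=I\big(X_u;X_{\text{predecessors of }u}\mid X_{\mathrm{pa}_D(u)}\big),\qquad \mathcal B=\{u:I_u\ge\lambda\}.$$
Let $k$ count the adjacencies of $D$ that are absent from $G^*$.

If a true adjacency is missing from $D$, its later endpoint lies in $\mathcal B$. So at most $d|\mathcal B|$ adjacencies are missing.

Next, suppose $u-x-v$ is unshielded in both DAGs but is a collider in only one, with $u$ later than $v$. Then $x\in\mathrm{pa}_D(u)$ exactly when the triple is a non-collider in $D$. In either case the path is open in $G^*$ given $\mathrm{pa}_D(u)$, so $u\in\mathcal B$.

Every difference between the patterns thus involves an extra adjacency or a vertex of $\mathcal B$. In particular, $|\mathcal B|+k\ge1$.

With exact entropies, the chain rule shows that the objective at $D$ exceeds that at $G^*$ by at least
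$$\sum_uI_u-\tau d|\mathcal B|+\tau k\ge\tau(|\mathcal B|+k).$$
By Lemma 1, replacing $h$ with $\hat h$ changes this difference only through sets capped in exactly one of the two patterns. A vertex lies in at most $d2^d$ subsets of closed neighborhoods, so there are at most $d2^d(|\mathcal B|+k)$ such sets. Each contributes an error of at most $2^d\varepsilon$. Since $d4^d\varepsilon<\tau$, the difference remains positive. ∎

## B Finite Sample Effects

**Proof of Corollary 1.** Assign each unordered pair in $\mathcal E$ to a subset containing it. That subset averages $X_uX_v$ over its samples. This product has sub-exponential norm $O(\kappa)$. By Bernstein's inequality, the error exceeds $\varepsilon_0/2$ with probability at most $2\exp(-c_0n\varepsilon_0^2/\kappa^2)$, for an absolute constant $c_0>0$.

A union bound over at most $p^2$ pairs gives the stated sample size. It requires no independence between subsets. Clipping each estimate to $[-\kappa,\kappa]$ and rounding it to a multiple of $\varepsilon_0$ adds at most $\varepsilon_0/2$ to its error. Theorem 3 then applies. ∎

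For the lower bound, let $G$ be a perfect matching and $\lambda\le1/2$. Consider the $p/2$ unit-variance models in which exactly one edge is present, with correlation $\lambda$. They satisfy Assumption 2 with $\kappa=2$. Each has Kullback–Leibler divergence $-\tfrac12\log(1-\lambda^2)\le\lambda^2$ from $\mathcal N(0,I)$. By Fano's inequality, identifying the edge with probability at least $1/2$ from $n$ complete samples requires
$$n\lambda^2+\log2\ge\tfrac12\log(p/2).$$

## C Computational Cost of the Merge

Each call to $\texttt{Read}$ evaluates at most $pd^22^d$ partial covariances. Each call to $\texttt{Refit}$ enumerates at most $3^d$ pairs $U\subseteq T\subseteq N[x]$ for each vertex $x$.

After introducing slack variables for the penalty, the convex step is a determinant maximization problem with linear matrix inequalities (Vandenberghe et al., 1998). The set $\mathcal K$ is bounded and contains a ball of radius $1/2$ around the identity, within the symmetric matrices supported on $\mathcal E$. Standard convex optimization therefore reaches accuracy $\rho^2$ in time polynomial in $p$ and the input length.

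There are $O(\log p)$ rounds, which gives the running time in Theorem 3. The only exponential dependence is on $d$, which is at most the size of the largest subset in any causal expansion.
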